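# Nonconvex matrix completion under staggered adoption: no spurious local minima and global convergence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rank constraints and nonconvex penalties such as SCAD remove the shrinkage bias of nuclear norm matrix completion in causal panels. Their guarantees concern a global minimizer or one favourable local minimizer, and an algorithm need not find either.

In this paper, we determine exactly which observation patterns are free of spurious local minima. Factorized least squares has none, at all ranks and for generic noiseless data, if and only if the bipartite graph of the pattern is distance-hereditary. For a panel with a never-treated unit and a pre-treatment period, this means that adoption is staggered, up to the order of the periods. With noise and any number of adoption dates, we prove under sub-block and signal strength conditions that the global minimizer is the only local minimizer that is not spiky. This also holds for SCAD and MCP with the rank capped at its true value. When each cohort carries enough signal, the spikiness restriction can be dropped. We then give a parametrization in which gradient flow reaches the global minimizer from almost every starting point.

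**Keywords:** Staggered adoption, Potential control outcomes, Spurious local minima, SCAD, Spikiness, Distance-hereditary graph, Gradient flow

# Chapter 1. Introduction

Matrix completion (MC) estimates a causal effect by fitting a low-rank matrix to the untreated entries of a panel and using it to impute the treated entries. Athey et al. [2021] fit this matrix with a nuclear norm penalty. Kim [2023] replaced that penalty by SCAD or MCP to avoid shrinkage, and the interactive fixed effects estimator used in applied work imposes the rank directly [Liu et al., 2024].

The last two estimators solve nonconvex problems. For general missing patterns, even the rank-one problem is NP-hard [Gillis and Glineur, 2011]. The results of Kim [2023] concern the global minimizer and an oracle that is one of the local minimizers. That thesis points to multiple local minima as the obstacle to computing the estimator. In related panel regressions, the choice of starting values is regarded as critical [Czarnowske and Stammann, 2020].

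This paper has two goals: (1) to identify the treatment patterns that create false local solutions, and (2) to show that local optimization finds the intended estimator under the patterns used in program evaluation.

We make three contributions. Firstly, we classify all observation patterns. Among causal panels, staggered adoption is both sufficient and necessary for the generic absence of spurious local minima. Secondly, we show that the positive result survives noise, however many cohorts there are. The main tool is an error bound for critical points that does not accumulate over adoption dates. Thirdly, we address a remaining failure, in which descent sends the imputed values to infinity. For large cohorts, adding one small matrix parameter per adoption date removes this failure and gives global convergence to the same estimator.

Chapter 2 fixes notation and reviews earlier work. Chapter 3 states the results and gives examples that explain their conditions. Chapter 4 concludes. All proofs are in Appendix A.

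# Chapter 2. Review: local minima in low-rank matrix completion

## 2.1 Setup and notation

We write $\xi_j(A)$ for the $j$-th largest singular value of $A$, equal to zero when $j$ exceeds the rank. The operator, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$, $\|\cdot\|_{tr}$ and $\|\cdot\|_{\max}$. The Euclidean norm is $|\cdot|$, and $A^+$ is the pseudoinverse. We write $A_{I,J}$ for a submatrix, a dot for a full index set, and $U_I$ for the rows of a factor $U$ indexed by $I$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

A matrix $Y\in\mathbb R^{N\times T}$ is observed on $\mathcal O\subset[N]\times[T]$, and $\mathcal P_{\mathcal O}$ sets all other entries to zero. For $U\in\mathbb R^{N\times k}$ and $V\in\mathbb R^{T\times k}$, define
$$\ell(L)=\tfrac12\|\mathcal P_{\mathcal O}(L-Y)\|_F^2,\qquad f(U,V)=\ell(UV^\top).$$
With $R=\mathcal P_{\mathcal O}(UV^\top-Y)$, the point $(U,V)$ is critical when $RV=0$ and $R^\top U=0$. The Hessian form is
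$$q(\dot U,\dot V)=\|\mathcal P_{\mathcal O}(\dot UV^\top+U\dot V^\top)\|_F^2+2\langle R,\dot U\dot V^\top\rangle. \tag{2.1}$$
A *second-order point* is a critical point with positive semidefinite Hessian. Every local minimizer is one. A local minimizer is *spurious* if it is not global.

## 2.2 Review of existing studies

Ge et al. [2016, 2017] proved that a regularized version of $f$ has no spurious local minima when the true matrix is incoherent and entries are sampled uniformly at random. The theory of nonconvex penalties in Gui et al. [2016] rests on restricted strong convexity, which for MC also comes from random sampling.

Less is known for deterministic patterns. Fattahi and Sojoudi [2020] treat nonnegative rank-one problems, and Zhang et al. [2022] give a sufficient condition at rank one through a complexity metric. The closest work is Yalcin et al. [2022]. They construct patterns with exponentially many spurious local minima. Their Proposition 2 shows that the noiseless positive semidefinite problem has none when exactly one block row and its matching block column are observed. Josz and Li [2023, Example 1] examine a $2\times2$ matrix with one missing entry. It has no spurious local minimum, yet gradient descent can escape to infinity.

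The causal panel literature works around the question. Bai and Ng [2021] and Yan and Wainwright [2024] use spectral estimators on observed blocks, and Choi and Yuan [2023] solve convex subproblems. Su et al. [2025] prove that alternating optimization contracts once a consistent initial estimator is available. We know of no earlier classification of patterns, and of no earlier result on all second-order points for general staggered panels.

# Chapter 3. Nonconvex matrix completion under staggered adoption

## 3.1 Setup and notation

The potential control outcomes are $Y=L^*+\varepsilon$, where $L^*$ has rank $r$, and $\mathcal O$ is the set of untreated entries. Except in Section 3.3.1, we take $k=r$ and assume staggered adoption. After sorting the units,
$$\mathcal O=\{(i,t):t\le t_i\},\qquad T=t_1\ge\dots\ge t_N\ge1 .$$
The pattern is regarded as fixed and may depend on $L^*$.

Let $\tau_1>\dots>\tau_K$ be the distinct values of $t_i$, and let $n_g=\#\{i:t_i\ge\tau_g\}$. With $n_0=\tau_{K+1}=0$, put
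$$I_g=(n_{g-1},n_g],\qquad J_g=(\tau_{g+1},\tau_g],\qquad H_g=[n_g]\times[\tau_g].$$
The sets $I_g$ are the cohorts, and the block $I_g\times J_h$ is observed exactly when $g\le h$. The $H_g$ are the maximal observed rectangles. There are $N_0=n_1$ never-treated units and $T_0=\tau_K$ pre-treatment periods.

The estimator of interest is
$$\widehat L=\operatorname*{argmin}_{\operatorname{rank}L\le r}\ell(L). \tag{3.1}$$
It uses the true rank. Unlike the oracle in Kim [2023], it does not use the true singular subspaces.

## 3.2 The proposed parametrization

Let $\vartheta$ collect matrices $U_g\in\mathbb R^{|I_g|\times r}$ and $V_g\in\mathbb R^{|J_g|\times r}$ for $g\le K$, together with *links* $\Phi_1,\dots,\Phi_{K-1}\in\mathbb R^{r\times r}$. Define a matrix $X=X(\vartheta)$ supported on $\mathcal O$, and its loss, by
$$X_{I_g,J_h}=U_g\Phi_g\cdots\Phi_{h-1}V_h^\top\quad(g\le h),\qquad \widetilde f(\vartheta)=\ell(X(\vartheta)). \tag{3.2}$$

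If all links are invertible, then $X=\mathcal P_{\mathcal O}(UV^\top)$ with
$$U_{I_g}=U_g\Phi_g\cdots\Phi_{K-1},\qquad V_{J_g}=V_g(\Phi_g\cdots\Phi_{K-1})^{-\top}.$$
We call $UV^\top$ the *completion* of $\vartheta$. On this open set, $(U,V,\Phi)$ is a smooth coordinate system in which $\widetilde f=f(U,V)$. Critical and second-order points of $f$ therefore correspond to those of $\widetilde f$ with invertible links. The new freedom is that a link may become singular along a path.

Formula (3.2) is the state-space realization of a block triangular matrix [Dewilde and van der Veen, 1998]. In that language, our results are analogues of the unimodality results for time-invariant output error models in Söderström and Stoica [1982].

## 3.3 Theoretical results

### 3.3.1 Patterns without spurious local minima

Regard an arbitrary pattern $\mathcal O$ as a bipartite graph on units and periods. A *domino* is a six-cycle with one chord joining opposite vertices. Equivalently, it is a $3\times3$ pattern with exactly two missing entries, in different rows and different columns. The following theorem is proved in Appendix A.1.1.

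**Theorem 3.3.1.** *For any $\mathcal O\subset[N]\times[T]$, the following are equivalent.*

*(a) For all $1\le r\le k$ and Lebesgue almost every $(A,B)\in\mathbb R^{N\times r}\times\mathbb R^{T\times r}$, every second-order point of $f$ with $Y=AB^\top$ has zero loss.*

*(b) For $r=k=1$ and almost every $(A,B)$, every local minimizer of $f$ with $Y=AB^\top$ has zero loss.*

*(c) The graph has no induced cycle of length at least six and no induced domino.*

*If $\mathcal O$ contains a full row and a full column, these are also equivalent to:*

*(d) The units' sets of observed periods are nested. That is, adoption is staggered after reordering the periods.*

The graphs in (c) are the bipartite distance-hereditary graphs [Bandelt and Mulder, 1986]. They include all forests and all staggered patterns. Part (a) requires no incoherence, no bound on the condition number and no lower bound on the untreated fraction. If $k=r$ and there are at least $r$ full rows and $r$ full columns, zero loss generically means $UV^\top=AB^\top$.

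The converse shows that treatments which switch off can create false solutions. In a panel with a full row and a full column, it suffices that two units are each treated in a period when the other is not.

These false solutions also occur in arbitrarily large panels with bounded entries. Replace every unit and period by $m$ copies. By Jensen's inequality, the new loss is at least $m^2$ times the original loss at the averages over copies, with equality when the copies agree. The spurious local minimizer therefore persists.

### 3.3.2 Recovery of the potential control outcomes

We return to staggered patterns and allow noise. We measure the noise by
$$\eta=\sup\big\{\langle\varepsilon,Z\rangle:\ Z=\mathcal P_{\mathcal O}Z,\ \|Z\|_F\le1,\ \operatorname{rank}Z_{H_g}\le2r\text{ for all }g\big\}. \tag{3.3}$$
Taking $Z=\mathcal P_{\mathcal O}(xy^\top)$ shows that $\|\mathcal P_{\mathcal O}\varepsilon\|_{op}\le\eta$.

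**Assumption 3.3.1.** *The entries of $\varepsilon$ are independent, centred and $\sigma$-sub-Gaussian.*

**Lemma 3.3.2.** *Under Assumption 3.3.1, $\eta\le C\sigma\sqrt{r(N+T)\log(2K)}$ with probability at least $1-(N+T)^{-3}$.*

The next assumption makes the factors visible in the untreated core of the panel.

**Assumption 3.3.2.** *For some $s>0$ and $\kappa\geq1$, we have $\xi_r(L^*_{[N_0],[T_0]})\ge s$ and $\|L^*\|_{op}\le\kappa s$.*

We also need the factors to be visible at the two ends of the staircase.

**Assumption 3.3.3.** *For some $\delta\in(0,1)$, let $I^*$ be the last $\lfloor\delta N\rfloor$ units, which are the earliest adopters, and let $J^*$ be the last $\lfloor\delta T\rfloor$ periods. Then*
$$\xi_r(L^*_{[N_0],J^*})\ge\sqrt\delta\,s,\qquad \xi_r(L^*_{I^*,[T_0]})\ge\sqrt\delta\,s .$$

These are sub-block conditions, similar in kind to those of Yan and Wainwright [2024]. They hold with $s\asymp\sqrt{NT}$ when $N_0\asymp N$, $T_0\asymp T$, and the second-moment matrices of the loadings and factors are uniformly nondegenerate on the four index sets involved. The following theorem is proved in Appendix A.1.2.

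**Theorem 3.3.3.** *Let $\alpha\ge2\|L^*\|_{\max}\vee\sigma$. Suppose that Assumptions 3.3.1–3.3.3 hold with $\kappa=\alpha\sqrt{NT}/s$, and that for a sufficiently small absolute constant $c$,*
$$\delta\le c\kappa^{-4},\qquad \psi:=\sigma\sqrt{r(N+T)\log(N+T)}\le c\,\delta s\,\kappa^{-8}. \tag{3.4}$$
*Then the following hold with probability at least $1-(N+T)^{-2}$.*

*(i) The minimizer $\widehat L$ exists, is unique, and satisfies $\|\widehat L\|_{\max}<\alpha$ and*
$$\frac{\|\widehat L-L^*\|_F}{\sqrt{NT}}\le C\kappa^2\sigma\sqrt{r\Big(\frac1N+\frac1T\Big)\log(2K)} .$$

*(ii) Every second-order point of $f$ with $\|UV^\top\|_{\max}\le\alpha$ has $UV^\top=\widehat L$.*

Condition (3.4) does not involve $K$, so each treated unit may have its own adoption date. If $r,\sigma,\alpha,\delta$ are fixed and $s\asymp\sqrt{NT}$, its second part asks only that $N\wedge T$ exceed a constant multiple of $\log(N+T)$. The never-treated and pre-treatment fractions may be any positive constants.

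Part (ii) covers every matrix obeying the spikiness bound, however far it is from $L^*$. A false local solution must have a fitted entry larger than $\alpha$ in absolute value, which the user can check.

### 3.3.3 Global convergence

When the blocks along the staircase carry enough signal, no spikiness bound is needed. The next theorem is deterministic and is proved in Appendix A.1.3.

**Theorem 3.3.4.** *Suppose that Assumption 3.3.2 holds, that $\xi_r(L^*_{I_g,J_g})\ge s$ for every $g$, and that $\eta\le s/(8000\kappa^5)$. Then $\widehat L$ exists, is unique, and satisfies $\|\widehat L-L^*\|_F\le30\kappa^2\eta$. Moreover:*

*(i) Every second-order point of $f$ has $UV^\top=\widehat L$. Every second-order point of $\widetilde f$ has invertible links and completion $\widehat L$.*

*(ii) For Lebesgue almost every starting point, the flow $\dot\vartheta=-\nabla\widetilde f(\vartheta)$ converges to a point with invertible links and completion $\widehat L$.*

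For fixed $K$, $r$ and $\kappa$, Lemma 3.3.2 reduces the signal condition to $s\gtrsim\sigma\sqrt{N+T}$, the order of the operator norm of the noise. This includes simultaneous adoption, where $K=2$. The flow needs no regularizer and no special initialization. Part (ii) is false for the usual factorization $f$, as Example 2 below shows.

### 3.3.4 Nonconvex penalties and the average treatment effect

Let $p_\lambda$ be concave, nondecreasing and $\lambda$-Lipschitz on $[0,\infty)$, with $p_\lambda(0)=0$, and constant on $[\gamma\lambda,\infty)$. Both SCAD and MCP have these properties. Consider
$$\min_{\operatorname{rank}L\le r}F_\lambda(L),\qquad F_\lambda(L)=\ell(L)+\sum_jp_\lambda(\xi_j(L)). \tag{3.5}$$
The following corollary is proved in Appendix A.1.4.

**Corollary 3.3.5.** *Let $(1+3\gamma)\lambda\le s/2$. Under the conditions of Theorem 3.3.3, and with the probability stated there, $\widehat L$ is the unique global minimizer of (3.5) and its only local minimizer with $\|L\|_{\max}\le\alpha$. Under the conditions of Theorem 3.3.4, it is the unique global minimizer and the only local minimizer.*

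Let $Y_{it}(1)$ denote the treated outcomes. The imputation estimator of the average effect on the treated is
$$\widehat\theta(L)=|\mathcal O^c|^{-1}\sum_{(i,t)\notin\mathcal O}\big(Y_{it}(1)-L_{it}\big).$$
All the local solutions covered above give the same value $\widehat\theta(\widehat L)$. Any inference that is valid for the global least squares estimator is therefore valid for them.

## 3.4 Examples

The first two examples use a noiseless $2\times2$ panel with $r=1$, in which only entry $(2,2)$ is treated.

**Example 1 (nondegeneracy is needed).** Let $L^*=e_1e_1^\top$, so that
$$2f=(u_1v_1-1)^2+u_1^2v_2^2+u_2^2v_1^2.$$
Near $u=v=(0,2)^\top$ we have $2f\ge1+(u_1-v_1)^2$, so this point is a spurious local minimizer. Hence "almost every" cannot be removed from Theorem 3.3.1, and Assumption 3.3.2 alone does not suffice.

**Example 2 (the links are needed).** This is a variant of the example of Josz and Li [2023]. Let $L^*=(1,2)^\top(1,2)$. Wherever $2f<4$, both $u_1v_2$ and $u_2v_1$ are nonzero, so $u_1v_1$ cannot change sign. Start near a point with $u_1v_1=-1/2$ and $u_1v_2=u_2v_1=2$, where $2f=9/4$. No continuous descent path from there approaches $L^*$. In (3.2) the first entry is $u_1\Phi_1v_1$, and it changes sign when $\Phi_1$ does.

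**Example 3 (the rank cap is needed).** In a noiseless panel satisfying Assumption 3.3.2 with $\gamma\lambda<s$, add a very large number to one treated entry of $L^*$. The result has zero loss and $r+1$ nonzero singular values, all above $\gamma\lambda$. It is a local minimizer of $F_\lambda$ over all matrices.

# Chapter 4. Conclusions

We characterized the patterns on which factorized matrix completion has no spurious local minima for generic data at all ranks. Among panels with a never-treated unit and a pre-treatment period, these are exactly the staggered patterns. For such patterns we proved uniqueness of the non-spiky local minimizer under noise, including for SCAD and MCP, and global convergence of gradient flow when each cohort carries enough signal.

The noisy results assume that the rank is known, and we have not optimized the powers of $\kappa$. We give no convergence rate for the flow. Whether global convergence holds for noisy panels with many very small cohorts remains open.

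# Appendix A

## A.1 Proof of Theorems

### A.1.1 Proof of Theorem 3.3.1

Clearly (a) implies (b).

A pattern fails to be nested exactly when it has two disjoint edges with no other edge among their endpoints. The domino and all cycles of length at least six contain such a pair, so (d) implies (c). Conversely, such a pair together with a full row and a full column induces a domino. It remains to prove that (c) implies (a) and that (b) implies (c).

**Proof that (c) implies (a).** We use the following result of Bandelt and Mulder [1986]. A connected bipartite graph with at least two vertices that satisfies (c) has a vertex of degree one or two vertices with the same neighbourhood.

We argue by induction on the number of vertices. The claim is trivial if there are no edges. Otherwise, group the non-isolated vertices into classes with equal neighbourhoods, and keep one vertex from each class. Neighbourhoods are unions of classes, so the resulting induced subgraph has no two equal neighbourhoods. It therefore has a vertex $x$ of degree one. In the original graph, the neighbours of $x$ form a single class.

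After transposing if necessary, $x$ is a column observed exactly on a set $I$ of rows, and all rows in $I$ are observed on the same set $J\ni x$. Let $(U,V)$ be a second-order point.

*Step 1: column $x$ has zero residual.* We first treat rank deficiency, in the manner of Journée et al. [2010]. Suppose that $U_Iw=0$ for some $w\ne0$. Take $\dot U=R_{\cdot,x}w^\top$ and $\dot V=t\,e_xw^\top$ in (2.1). Then
$$0\le\|\mathcal P_{\mathcal O}(\dot UV^\top)\|_F^2+2t|w|^2|R_{\cdot,x}|^2\qquad\text{for all }t\in\mathbb R,$$
so $R_{\cdot,x}=0$. If $V_J$ has rank less than $k$, the same argument shows that every row of $R$ in $I$ vanishes, and again $R_{\cdot,x}=0$.

Otherwise both $U_I$ and $V_J$ have rank $k$. The equation $R_{I,J}V_J=0$ gives
$$U_I=A_IB_J^\top V_J(V_J^\top V_J)^{-1}.$$
Since $k\ge r$, the matrices $U_I$ and $A_I$ have the same column space. The vector $R_{I,x}$ lies in this space, and it is orthogonal to it by criticality. It therefore vanishes.

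*Step 2: a consequence of genericity.* Let $V'$ and $B'$ omit the rows $v_x^\top$ and $b_x^\top$. Let $f'$ be the loss without column $x$, and let $q'$ be its Hessian form. By Step 1, $(U,V')$ is critical for $f'$, and
$$q(\dot U,\dot V)=q'(\dot U,\dot V')+|\dot U_Iv_x+U_I\dot v_x|^2. \tag{A.1}$$
Fix $(A,B')$ and consider the real algebraic set
$$\mathcal Z=\{(U,V,b_x):\nabla f'(U,V')=0,\ U_Iv_x=A_Ib_x\}.$$
It is a finite union of smooth manifolds [Whitney, 1957]. By Sard's theorem, almost every $b_x\in\mathbb R^r$ is a regular value of the projection onto the last coordinate from each of them. Fix such a $b_x$.

Our point lies in $\mathcal Z$, so every $b\in\mathbb R^r$ lifts to a tangent vector $(\widetilde U,\widetilde V,b)$ there. Differentiating the defining equations gives
$$(\widetilde U,\widetilde V')\in\ker\nabla^2f'(U,V'),\qquad \widetilde U_Iv_x+U_I\widetilde v_x=A_Ib. \tag{A.2}$$

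*Step 3: $q'$ is positive semidefinite.* Let $\mathcal S$ be the sum of the column spaces of $U_I$ and $A_I$. Split any $\dot U$ as $\dot U^0+\dot U^1$. Here the columns of $\dot U^0_I$ lie in $\mathcal S$, while $\dot U^1$ is supported on $I$ and has columns orthogonal to $\mathcal S$. All rows in $I$ have the same observed set, and the columns of $R_{I,J}$ lie in $\mathcal S$. Hence
$$q'(\dot U,\dot V')=q'(\dot U^0,\dot V')+\|\dot U^1_IV_{J\setminus\{x\}}^\top\|_F^2 .$$
Write $\dot U_I^0v_x=-U_Iw-A_Ib$, and choose $(\widetilde U,\widetilde V)$ as in (A.2) for this $b$. Evaluate (A.1) in the direction with components $\dot U^0+\widetilde U$, $\dot V'+\widetilde V'$ and $w+\widetilde v_x$. The square vanishes, and the first term equals $q'(\dot U^0,\dot V')$. Thus $q'\ge0$.

So $(U,V')$ is a second-order point of $f'$. By induction it has zero loss for almost every $(A,B')$, and then $f(U,V)=0$. The set of $(A,B)$ for which (a) fails is semialgebraic, hence measurable. Fubini's theorem shows that it is null.

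**Proof that (b) implies (c).** At rank one, assign to each vertex $x$ a true value $a_x$ and a fitted value $u_x$, so that $2f=\sum_{xy}(u_xu_y-a_xa_y)^2$, with the sum over edges. On a connected graph with root $x_0$, call $(a,u)$ a *trap* if:

1. $u_{x_0}=-1$, and in the other coordinates $u$ is critical with positive definite Hessian;
2. $f(u)>0$;
3. $\sum_{y\in S}a_yu_y\ne0$ for every nonempty set $S$ of vertices on one side of the bipartition.

The loss is unchanged when one side is multiplied by a nonzero constant and the other is divided by it. A trap therefore gives a spurious local minimizer. By the implicit function theorem, the set of $a$ that admit a trap is open.

*The forbidden graphs have traps.* Take a cycle $x_0,\dots,x_{m-1}$ with $m\ge6$ even. For the domino, take $m=6$ and add the chord $x_2x_5$. For small $\epsilon>0$, set
$$a_{x_0}=a_{x_1}=1,\qquad a_{x_2}=a_{x_{m-1}}=\epsilon,\qquad a_x=1/\epsilon\ \text{ otherwise}.$$
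Write $u_x=-a_xe^{w_x}$ at $x_0$ and $x_1$, and $u_x=a_xe^{w_x}$ elsewhere, with $w_{x_0}=0$. Put $w_{xy}=w_x+w_y$, and call the edges $x_1x_2$ and $x_{m-1}x_0$ weak. Then
$$2f=\epsilon^2\sum_{xy\text{ weak}}(e^{w_{xy}}+1)^2+\sum_{xy\text{ not weak}}(a_xa_y)^2(e^{w_{xy}}-1)^2 .$$
Consider the set $\{2f\le8\epsilon^2\}$, which contains $w=0$. In what follows, implied constants may depend on $m$.

Every cycle edge that is not weak has $a_xa_y\ge1$, so $w_{xy}=O(\epsilon)$ there. The same holds on the chord, because $w_{x_2x_5}=w_{x_2x_3}-w_{x_3x_4}+w_{x_4x_5}$. The alternating sum of the $w_{xy}$ around the cycle is zero, and the two weak edges enter it with the same sign. Their values therefore sum to $O(\epsilon)$, and each is at most $\log2$. Thus the set is compact, with a bound on $w$ that is uniform in small $\epsilon$.

Take a minimizer $w$. There, every summand has positive second derivative in its $w_{xy}$. The map $w\mapsto(w_{xy})$ is injective, so property 1 holds. The weak edges give property 2. On each side, one of the numbers $a_xu_x$ is negative of order $1$, one is positive of order $\epsilon^2$, and the others are positive of order $\epsilon^{-2}$. This gives property 3.

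*Traps extend.* We perturb a degenerate instance, as in Yalcin et al. [2022]. Add a vertex $x$ with a nonempty set $S$ of neighbours. At $a_x=u_x=0$ the point remains critical, and the Hessian gains the diagonal block $\sum_{y\in S}u_y^2>0$. For small $a_x\ne0$, the implicit function theorem gives a nearby point with properties 1 and 2. At that point,
$$u_x=a_x\sum_{y\in S}a_yu_y\Big/\sum_{y\in S}u_y^2\ne0 .$$
This is property 3 for $\{x\}$. For all other sets it follows by continuity.

If (c) fails, extend a trap one vertex at a time from a forbidden induced subgraph to its connected component, and fit the other components exactly. An open set of $(A,B)$ then has a spurious local minimizer, so (b) fails. □

### A.1.2 Proof of Theorem 3.3.3

We use four lemmas, which are proved in Section A.2. For parameters $\vartheta$, define $\mathcal U_1=U_1$, $\mathcal V_K=V_K$ and
$$\mathcal U_g=\begin{pmatrix}\mathcal U_{g-1}\Phi_{g-1}\\U_g\end{pmatrix},\qquad \mathcal V_g=\begin{pmatrix}\mathcal V_{g+1}\Phi_g^\top\\V_g\end{pmatrix}.$$
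Then $X_{H_g}=\mathcal U_g\mathcal V_g^\top$. Let $P_g$ and $Q_g$ be the orthogonal projectors onto the column spaces of $\mathcal U_g$ and $\mathcal V_g$. A point $(U,V)$ corresponds to identity links, with $\mathcal U_g=U_{[n_g]}$ and $\mathcal V_g=V_{[\tau_g]}$.

The first lemma is the main one. It replaces restricted strong convexity, and it does not assume that the point is near $L^*$.

**Lemma A.1.1.** *At any critical point of $\widetilde f$, we have $X_{H_g}=P_gY_{H_g}Q_g$ for all $g$. If also $\xi_r(X_{H_g})\ge\rho>\eta$ for all $g$, then*
$$\|\mathcal P_{\mathcal O}(X-L^*)\|_F\le\frac{\|L^*\|_{op}}{\rho-\eta}\,\eta .$$

The second lemma obtains lower bounds on singular values from the Hessian.

**Lemma A.1.2.** *(i) At a second-order point of $\widetilde f$, we have $\xi_r(L^*_{I_g,J_g})\le3\xi_r(X_{H_g})+\eta$ for all $g$.*

*(ii) Let $(U,V)$ be a second-order point of $f$, and let $I\times J\subset\mathcal O$. Let $n$ be the number of units observed in some period of $J$, and let $\tau=\max_{i\in I}t_i$. Then $\xi_r(L^*_{I,J})\le3\xi_r(U_{[n]}V_{[\tau]}^\top)+\eta$.*

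The last two lemmas describe a neighbourhood of $L^*$.

**Lemma A.1.3.** *Suppose that Assumption 3.3.2 holds, and that $\eta\le b/2$ with $b=s/(2000\kappa^4)$. Then $\widehat L$ exists, is unique, and satisfies $\|\widehat L-L^*\|_F\le30\kappa^2\eta$ and $\xi_r(\widehat L)\ge s/2$. Every critical point of $f$ with $\|\mathcal P_{\mathcal O}(UV^\top-L^*)\|_F\le b$ has $UV^\top=\widehat L$.*

**Lemma A.1.4.** *Under the conditions of Theorem 3.3.3, with probability at least $1-(N+T)^{-2}$, the bound of Lemma 3.3.2 holds and $\|\widehat L-L^*\|_{\max}\le C\kappa^5\alpha\psi/s$.*

*Proof of Theorem 3.3.3.* Work on the event of Lemma A.1.4, on which $\eta\le C\psi$. Part (i) follows from Lemmas A.1.3 and A.1.4 and (3.4).

For (ii), let $L=UV^\top$ come from a second-order point with $\|L\|_{\max}\le\alpha$. We use (3.4) throughout to absorb terms in $\eta$. The entrywise bounds give
$$\|L\|_{op}\le\kappa s,\qquad \|L_{\cdot,J^*}\|_{op}\vee\|L^*_{\cdot,J^*}\|_{op}\le\sqrt\delta\,\kappa s .$$
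Lemma A.1.2(ii), applied to $[N_0]\times[T_0]$, gives $\xi_r(L)\ge s/4$. Change the basis of the factors so that $V$ has orthonormal columns. Then $U$ has the same nonzero singular values as $L$, and
$$\|V_{J^*}\|_{op}\le4\kappa\sqrt\delta\le\tfrac12 .$$

Let $J_g$ contain the first period of $J^*$, so that $(\tau_g,T]\subset J^*$. Lemma A.1.2(ii), applied to $[N_0]\times J^*$, gives $\xi_r(U_{[n_g]})\ge\sqrt\delta s/4$. By Lemma A.1.1,
$$U_{[n_g]}V_{[\tau_g]}^\top V_{[\tau_g]}=P_gY_{H_g}V_{[\tau_g]} .$$
The smallest eigenvalue of $V_{[\tau_g]}^\top V_{[\tau_g]}$ is at least $3/4$. Hence
$$\xi_r(L^*_{H_g}V_{[\tau_g]})\ge\tfrac3{16}\sqrt\delta s-\eta\ge\tfrac16\sqrt\delta s.$$
Restoring the periods after $\tau_g$ changes this product by at most $\|L^*_{\cdot,J^*}\|_{op}\|V_{J^*}\|_{op}\le4\kappa^2\delta s$ in operator norm. Adding rows cannot decrease singular values. Since $\delta\le c\kappa^{-4}$, we obtain
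$$\xi_r(L^*V)\ge\sqrt\delta s/12 .$$

Assumption 3.3.2 gives $L^*=GL^*_{[N_0],\cdot}$, where $G=L^*_{\cdot,[T_0]}(L^*_{[N_0],[T_0]})^+$ and $\|G\|_{op}\le\kappa$. Criticality in the never-treated rows gives $U_{[N_0]}=Y_{[N_0],\cdot}V$. Therefore
$$\xi_r(L_{[N_0],\cdot})=\xi_r(U_{[N_0]})\ge\frac{\sqrt\delta s}{12\kappa}-\eta\ge\frac{\sqrt\delta s}{16\kappa}.$$
The transposed pattern is also staggered, and the assumptions are symmetric under transposition. The same argument thus gives $\xi_r(L_{\cdot,[T_0]})\ge\sqrt\delta s/(16\kappa)$. Since $\|U\|_{op}\le\kappa s$, it follows that $\xi_r(V_{[T_0]})\ge\sqrt\delta/(16\kappa^2)$.

Every $H_h$ contains $[N_0]\times[T_0]$, so
$$\xi_r(L_{H_h})\ge\xi_r(U_{[N_0]})\,\xi_r(V_{[T_0]})\ge\frac{\delta s}{256\kappa^3}\qquad\text{for all }h .$$
Lemma A.1.1 now gives $\|\mathcal P_{\mathcal O}(L-L^*)\|_F\le512\kappa^4\eta/\delta\le b$. Lemma A.1.3 then gives $L=\widehat L$. □

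### A.1.3 Proof of Theorem 3.3.4

The claims about $\widehat L$ follow from Lemma A.1.3.

*Part (i).* At a second-order point of $\widetilde f$, Lemma A.1.2(i) gives $\xi_r(X_{H_g})\ge(s-\eta)/3$ for all $g$. By Lemma A.1.1,
$$\|\mathcal P_{\mathcal O}(X-L^*)\|_F\le4\kappa\eta\le b.$$
In particular, the block $X_{I_1,J_K}=U_1\Phi_1\cdots\Phi_{K-1}V_K^\top$ has rank $r$, so every link is invertible. Lemma A.1.3 identifies the completion as $\widehat L$. The statement for $f$ is the case of identity links.

*Part (ii).* We first show that every trajectory is bounded. We use conservation laws of the type known for deep linear networks [Arora et al., 2018; Bah et al., 2022]. Put $\Phi_0=\Phi_K=0$. For each $g$ and each invertible $G$, the loss is invariant under
$$(U_g,\Phi_{g-1},V_g,\Phi_g)\mapsto(U_gG,\ \Phi_{g-1}G,\ V_gG^{-\top},\ G^{-1}\Phi_g).$$
Differentiating at the identity gives
$$U_g^\top\nabla_{U_g}\widetilde f+\Phi_{g-1}^\top\nabla_{\Phi_{g-1}}\widetilde f-(\nabla_{V_g}\widetilde f)^\top V_g-(\nabla_{\Phi_g}\widetilde f)\Phi_g^\top=0 ,$$
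where terms involving $\Phi_0$ or $\Phi_K$ are absent. Adding the transpose shows that
$$\Gamma_g=U_g^\top U_g+\Phi_{g-1}^\top\Phi_{g-1}-V_g^\top V_g-\Phi_g\Phi_g^\top$$
is constant along the flow. Also, $X$ stays bounded because the loss decreases.

Suppose that a trajectory is unbounded. Divide a divergent sequence of its points by their norms, and pass to a limit along a subsequence. Each $\Gamma_g$ and each block of $X$ is homogeneous of positive degree in $\vartheta$. The limit therefore has norm one, $X=0$, and $\Gamma_g=0$ for all $g$.

At this limit, let $\pi_g$ be the orthogonal projector onto the row space of $\mathcal U_g$. Then $U_g\pi_g=U_g$. Since $\mathcal U_gV_g^\top=0$, we have $V_g\pi_g=0$. The rows of $\mathcal U_g\Phi_g$ are rows of $\mathcal U_{g+1}$, so $\pi_g\Phi_g=\pi_g\Phi_g\pi_{g+1}$. Hence $\|\pi_g\Phi_g\|_F\le\|\Phi_g\pi_{g+1}\|_F$. The identity
$$0=\sum_g\operatorname{tr}(\pi_g\Gamma_g)=\sum_g\|U_g\|_F^2+\sum_{g<K}\big(\|\Phi_g\pi_{g+1}\|_F^2-\|\pi_g\Phi_g\|_F^2\big)$$
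now forces $U_g=0$ for all $g$. Then $\Gamma_1=0$ gives $V_1=0$ and $\Phi_1=0$. Continuing with $\Gamma_2,\dots,\Gamma_K$ shows that all parameters vanish, which contradicts the unit norm.

Thus the flow exists for all time and is bounded. A bounded gradient trajectory of a real analytic function converges to a critical point [Łojasiewicz, 1984].

Finally, we apply Lee et al. [2019, Theorem 2]. For a $C^1$ map with everywhere invertible Jacobian, the points whose iterates converge to a fixed point with a Jacobian eigenvalue of modulus above one form a null set. The time-one map of the flow is such a map, and its Jacobian at a critical point is $\exp(-\nabla^2\widetilde f)$. Almost every trajectory therefore converges to a second-order point, and part (i) applies. □

### A.1.4 Proof of Corollary 3.3.5

Write $G_\lambda(L)=\sum_jp_\lambda(\xi_j(L))$. For concave nondecreasing $p_\lambda$ with $p_\lambda(0)=0$, the inequality of Rotfel'd [1969] states that $G_\lambda(A+B)\le G_\lambda(A)+G_\lambda(B)$.

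Let $L$ be a local minimizer of (3.5), with residual $R=\mathcal P_{\mathcal O}(L-Y)$. Separate its $r$-th singular component as $L=L_0+\xi uv^\top$, where $\xi\ge0$. Choose unit vectors $z,y$ with $z^\top Ry=-\|R\|_{op}$, and put
$$L(t)=L_0+(\sqrt\xi u+tz)(\sqrt\xi v+ty)^\top .$$
The average of $\ell(L(t))$ and $\ell(L(-t))$ is at most $\ell(L)+t^2(2\xi-\|R\|_{op})+O(t^4)$.

The singular value of the last term of $L(t)$ is at most $\frac12(|\sqrt\xi u+tz|^2+|\sqrt\xi v+ty|^2)$, whose average over $\pm t$ is $\xi+t^2$. By subadditivity and concavity, the average penalty is at most
$$G_\lambda(L_0)+p_\lambda(\xi+t^2)\le G_\lambda(L)+\lambda t^2.$$
Local minimality gives $\|R\|_{op}\le2\xi+\lambda$. Weyl's inequality on $[N_0]\times[T_0]$ then gives $s\le3\xi+\lambda+\eta$, so $\xi>\gamma\lambda$.

The penalty is therefore constant near $L$ on matrices of rank at most $r$, and any factorization of $L$ is a local minimizer of $f$. Theorems 3.3.3 and 3.3.4 now identify $L$ as $\widehat L$ in the respective cases.

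It remains to check global optimality. Suppose that $m$ of the first $r$ singular values of a feasible $L$ are below $\gamma\lambda\le s/6$. If $m=0$, its penalty equals that of $\widehat L$, so $F_\lambda(L)>F_\lambda(\widehat L)$ unless $L=\widehat L$.

If $m\ge1$, Mirsky's inequality on $[N_0]\times[T_0]$ gives $d:=\|\mathcal P_{\mathcal O}(L-L^*)\|_F\ge5\sqrt m\,s/6$. Then
$$F_\lambda(L)-F_\lambda(L^*)\ge\tfrac12d^2-\eta d-m\gamma\lambda^2\ge\tfrac14d^2-\tfrac1{12}ms^2>0 .$$
Since $F_\lambda(L^*)\ge F_\lambda(\widehat L)$, the proof is complete. □

## A.2 Proof of Lemmas

### A.2.1 Proof of Lemma 3.3.2

Partition $\mathcal O$ recursively, starting from the interval $[1,K]$. For an interval $[g,h]$ with $g<h$, put $m=\lfloor(g+h)/2\rfloor$, take the rectangle
$$(I_g\cup\dots\cup I_m)\times(J_{m+1}\cup\dots\cup J_h),$$
and continue with $[g,m]$ and $[m+1,h]$. For $g=h$, take $I_g\times J_g$. This produces $2K-1$ rectangles $D$ in at most $C\log(2K)$ generations. Rectangles in one generation share no row and no column.

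Each rectangle lies in some $H_g$. For $Z$ as in (3.3), we thus have $\langle\varepsilon_D,Z_D\rangle\le\sqrt{2r}\|\varepsilon_D\|_{op}\|Z_D\|_F$, and so $\eta^2\le2r\sum_D\|\varepsilon_D\|_{op}^2$.

For a $d_1\times d_2$ rectangle, $\|\varepsilon_D\|_{op}\le C\sigma(\sqrt{d_1}+\sqrt{d_2}+t)$ with probability at least $1-2e^{-t^2}$ [Vershynin, 2018, Theorem 4.4.5]. A union bound gives, with the stated probability,
$$\eta^2\le Cr\sigma^2\big[(N+T)\log(2K)+K\log(N+T)\big].$$
Finally, $K\log(N+T)\le K\log K+N+T$, and $K\le N$. □

### A.2.2 Proof of Lemma A.1.1

Pad $P_g$ and $Q_g$ with zeros to sizes $N\times N$ and $T\times T$, and set $P_0=0$. Let $E_g$, $S_g$ and $S_{\ge g}$ be the coordinate projectors onto $I_g$, $J_g$ and $[\tau_g]$. Put $R=\mathcal P_{\mathcal O}(X-Y)$. The derivatives in $U_g$, $\Phi_{g-1}$ and $V_g$ give, respectively,
$$E_gRQ_g=0,\qquad P_{g-1}RQ_g=0,\qquad P_gRS_g=0. \tag{A.3}$$

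The range of $P_g$ lies in the range of the projector $P_{g-1}+E_g$. Hence
$$D_g=P_{g-1}+E_g-P_g$$
is an orthogonal projector. It extracts the recursive residuals of Brown et al. [1975] for cohort $g$. The decomposition below parallels that of the tangent space of tensor trains in Lubich et al. [2015].

By (A.3), $(P_{g-1}+E_g)RQ_g=0$. Multiplying on the left by $P_g$ gives $X_{H_g}=P_gY_{H_g}Q_g$. Multiplying instead by $D_g$, and using $D_gXS_{\ge g}=0$, gives
$$D_gL^*Q_g=-D_g\varepsilon Q_g. \tag{A.4}$$

Now suppose that $\xi_r(X_{H_g})\ge\rho>\eta$. The identity just proved gives $\xi_r(L^*_{H_g}Q_g)\ge\rho-\eta$. Thus $L^*_{H_g}Q_g$ and $L^*_{H_g}$ have the same $r$-dimensional column space. With $\beta=(\rho-\eta)/\|L^*\|_{op}\le1$, it follows that $|z^\top L^*_{H_g}Q_g|\ge\beta|z^\top L^*_{H_g}|$ for every $z$. By (A.4),
$$\|D_gL^*S_{\ge g}\|_F\le\beta^{-1}\|D_g\varepsilon Q_g\|_F. \tag{A.5}$$

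Telescoping gives $P_h+D_1+\dots+D_h=E_1+\dots+E_h$. The right side is a projector, so the projectors on the left are mutually orthogonal. Every $Z$ supported on $\mathcal O$ therefore has the orthogonal decomposition
$$Z=\sum_hP_hZS_h+\sum_gD_gZS_{\ge g}.$$
Take $Z=\mathcal P_{\mathcal O}(X-L^*)$. By (A.3), $P_hZS_h=P_h\varepsilon S_h$. Also, $D_gZS_{\ge g}=-D_gL^*S_{\ge g}$. With (A.5), this gives
$$\|Z\|_F\le\beta^{-1}\|Z'\|_F,\qquad Z'=\sum_hP_h\varepsilon S_h+\sum_gD_g\varepsilon Q_g .$$
The matrix $Z'$ is supported on $\mathcal O$ and is an orthogonal projection of $\varepsilon$. Hence $\|Z'\|_F^2=\langle\varepsilon,Z'\rangle$.

It remains to bound the rank of $Z'$ on a rectangle $H_m$. The terms $P_h\varepsilon S_h$ with $h<m$ vanish there. By the recursion for $\mathcal U_g$, the terms $P_h\varepsilon S_h$ with $h\ge m$ and $D_g\varepsilon Q_g$ with $g>m$ have restricted columns in the column space of $\mathcal U_m$. By the recursion for $\mathcal V_g$, the terms $D_g\varepsilon Q_g$ with $g\le m$ have restricted rows in the column space of $\mathcal V_m$. Thus $\operatorname{rank}Z'_{H_m}\le2r$, and (3.3) gives $\|Z'\|_F\le\eta$. □

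### A.2.3 Proof of Lemma A.1.2

In case (i), put $(I,J,\mathcal U,\mathcal V)=(I_g,J_g,\mathcal U_g,\mathcal V_g)$. In case (ii), put $\mathcal U=U_{[n]}$ and $\mathcal V=V_{[\tau]}$. Let $\xi=\xi_r(\mathcal U\mathcal V^\top)$.

Choose unit vectors $z$ on $I$ and $y$ on $J$ with $z^\top R_{I,J}y=-\|R_{I,J}\|_{op}$. For $w,x\in\mathbb R^r$ with $w^\top x=1$, perturb the unit parameters on $I$ in the direction $zw^\top$ and the period parameters on $J$ in the direction $yx^\top$. The first-order change in the observed fit has norm at most $|\mathcal Vw|+|\mathcal Ux|$, and the second-order change is $zy^\top$. Nonnegativity of the Hessian gives
$$2\|R_{I,J}\|_{op}\le(|\mathcal Vw|+|\mathcal Ux|)^2 .$$

Suppose first that $\xi>0$. Using a singular value decomposition, write $\mathcal U=\bar U\Xi^{1/2}G$ and $\mathcal V=\bar V\Xi^{1/2}G^{-\top}$ with $G$ invertible. The choice $x=G^{-1}e_r$, $w=G^\top e_r$ makes the right side equal to $4\xi$.

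If $\xi=0$, one factor has a unit null vector, say $\mathcal Ux_0=0$. Take $x=tx_0$ and $w=x_0/t$, and let $t\to\infty$.

In both cases $\|R_{I,J}\|_{op}\le2\xi$. The fit on $I\times J$ is a submatrix of $\mathcal U\mathcal V^\top$, so Weyl's inequality gives $\xi_r(L^*_{I,J})\le\xi+2\xi+\eta$. □

### A.2.4 Proof of Lemma A.1.3

Use the subscript $1$ for the rows $[N_0]$ or the columns $[T_0]$. Let $L$ and $L'$ have rank at most $r$ and lie within $s/2$ of $L^*$ in the seminorm $\|\mathcal P_{\mathcal O}\cdot\|_F$. Then $\xi_r(L_{11})$ and $\xi_r(L'_{11})$ are at least $s/2$. Hence $L=GL_{1\cdot}$ and $L'=L'_{\cdot1}G'$, where
$$G=L_{\cdot1}L_{11}^+,\qquad G'=(L'_{11})^+L'_{1\cdot},\qquad\|G\|_{op}\vee\|G'\|_{op}\le3\kappa .$$
For $\Delta=L-L'$, substitution gives $\Delta=G\Delta_{1\cdot}+\Delta_{\cdot1}G'-G\Delta_{11}G'$. The three blocks on the right are observed, so
$$\|\Delta\|_F\le15\kappa^2\|\mathcal P_{\mathcal O}\Delta\|_F. \tag{A.6}$$

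If $L$ has rank at most $r$ and $\ell(L)\le\ell(L^*)$, expanding the square and using (3.3) gives $\|\mathcal P_{\mathcal O}(L-L^*)\|_F\le2\eta\le b$. By (A.6), this sublevel set is compact. A global minimizer therefore exists, and every global minimizer satisfies the stated bounds.

Now let $L$ and $L'$ come from critical points within distance $b$ of $L^*$ in the seminorm. Their residuals $R$ and $R'$ have operator norm at most $b+\eta\le3b/2$. Since $L^\top R=0$ and $RL^\top=0$, we have $\langle R,L\rangle=0$ and
$$|\langle R,L'\rangle|=|\langle R,\Delta(L')^+\Delta\rangle|\le\|R\|_{op}\|\Delta(L')^+\Delta\|_{tr}\le\frac{3b}{s}\|\Delta\|_F^2 .$$
The same holds with the two points exchanged. Using (A.6),
$$\|\mathcal P_{\mathcal O}\Delta\|_F^2=\langle R-R',\Delta\rangle\le\frac{6b}s\|\Delta\|_F^2\le\frac{1350}{2000}\|\mathcal P_{\mathcal O}\Delta\|_F^2 .$$
Thus $\mathcal P_{\mathcal O}\Delta=0$, and $\Delta=0$ by (A.6). Global minimizers come from critical points, so both uniqueness claims follow. □

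### A.2.5 Proof of Lemma A.1.4

Let $B\in\mathbb R^{T\times r}$ be an orthonormal basis of the row space of $L^*$. Write row $i$ of $L^*$ as $(Ba_i)^\top$, so that $|a_i|\le\alpha\sqrt T$. Let $\varepsilon_i\in\mathbb R^{t_i}$ be the observed noise in that row. Sub-Gaussian tail bounds show that, with probability at least $1-(N+T)^{-3}$, for all $i$,
$$|B_{[t_i]}^\top\varepsilon_i|\le C\sigma\sqrt{r\log(N+T)}\le C\frac\psi s\alpha\sqrt T,$$
$$|\varepsilon_i|\le C\sigma\big(\sqrt T+\sqrt{\log(N+T)}\big)\le C\alpha\sqrt T,$$
and the analogous bounds hold for all columns. Here we used $\sigma\le\alpha$ and $\psi\le s\le\alpha\sqrt{NT}$. Intersect this event with the event of Lemma 3.3.2.

Put $\Delta=\widehat L-L^*$ and $\omega=\|\Delta\|_{op}/s$. By Lemma A.1.3, $\omega\le C\kappa^2\psi/s\le1/(2\kappa)$. Let $V$ be the projection of $B$ onto the row space of $\widehat L$. On the orthogonal complement of that space, $L^*$ agrees with $-\Delta$, so $\|V-B\|_{op}\le\omega$. Since $\xi_r(B_{[T_0]})\ge1/\kappa$, we get $\xi_r(V_{[t_i]})\ge1/(2\kappa)$. In particular, $V$ is a basis of the row space of $\widehat L$.

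Write row $i$ of $\widehat L$ as $(Vu_i)^\top$. Its normal equation is
$$V_{[t_i]}^\top V_{[t_i]}(u_i-a_i)=V_{[t_i]}^\top\big((B-V)_{[t_i]}a_i+\varepsilon_i\big).$$
Therefore
$$|\Delta_{i,\cdot}|\le\omega|a_i|+4\kappa^2\big(\omega|a_i|+|B_{[t_i]}^\top\varepsilon_i|+\omega|\varepsilon_i|\big)\le C\kappa^4\frac\psi s\alpha\sqrt T .$$
Likewise, $|\Delta_{\cdot,t}|\le C\kappa^4(\psi/s)\alpha\sqrt N$ for every $t$. By (3.4), the rows of $\widehat L$ have norm at most $2\alpha\sqrt T$.

Finally, expanding $(\mathrm{Id}-\widehat L\widehat L^+)\Delta(\mathrm{Id}-(L^*)^+L^*)=0$ gives
$$\Delta=\widehat L\widehat L^+\Delta+\Delta(L^*)^+L^*-\widehat L\widehat L^+\Delta(L^*)^+L^* .$$
Both pseudoinverses have operator norm at most $2/s$. Taking entry $(i,t)$ and using $\alpha\sqrt{NT}=\kappa s$,
$$|\Delta_{it}|\le\frac Cs\Big(|\widehat L_{i,\cdot}||\Delta_{\cdot,t}|+|\Delta_{i,\cdot}||L^*_{\cdot,t}|+\omega|\widehat L_{i,\cdot}||L^*_{\cdot,t}|\Big)\le C\kappa^5\alpha\frac\psi s .\qquad\square$$
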